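# Secret-Key Generation from Large Mixing Sources: Separation Is Asymptotically Optimal over Every Discrete Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe correlated memoryless sources and generate a secret key over a discrete memoryless wiretap channel, without public discussion. The separation scheme of Khisti, Diggavi and Wornell is known to be optimal under ordering assumptions on the channel. We ask instead which *sources* make it nearly optimal for *all* channels. We prove an upper bound for sources that have a uniform sender symbol and satisfy a mixing condition. The condition holds when the receiver sees a universal linear hash of the sender's symbol. It also holds, with high probability, when the two symbols are the ends of an edge in a large random biregular graph of polynomial degrees. For these sources, fix the entropies per channel use and let the number $\beta$ of source symbols per channel use tend to zero. Then, over every finite wiretap channel, the secret-key capacity exceeds the separation rate by $O(\sqrt\beta)$. The eavesdropper may hold side information of the same kind, and an example shows that the order $\sqrt\beta$ cannot be improved. Without such side information we deduce an exact statement: over every channel, the separation rate for a given key-versus-communication curve equals the infimum of the capacity over all sources whose curve dominates it.

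## I. Introduction

Secret keys can be obtained from a noisy broadcast channel [2], [3] or from correlated observations [4]–[6]. Khisti, Diggavi and Wornell [1] combined the two resources. Their sender quantizes its source and transmits a Wyner–Ziv bin index with a wiretap code. The resulting key rate is the equivocation of the channel code plus the key that the source yields at the rate of that code. It depends on the channel only through the rate-equivocation region, and on the source only through one curve, key rate against communication rate. We call it the *separation rate*. It was shown in [1] to be the capacity for parallel reversely degraded channels.

For a general channel there is an obstacle. A good wiretap code may add artificial noise, so the receiver decodes an auxiliary variable $A$ at rate $I(A;Y)$, below the rate $I(X;Y)$ of the channel input. The known upper bounds credit the source with all of $I(X;Y)$. A joint scheme might recover the difference by drawing the artificial noise from the source, about which the receiver has some knowledge.

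We leave the channel arbitrary and ask whether a typical source permits this. For sources with large symbols and no special structure, the answer is no, up to a vanishing term. A partial description of such a symbol is nearly useless to the receiver unless it lets the receiver decode the whole symbol. Our main result turns this all-or-nothing property into a converse for every finite wiretap channel. It gives the limiting capacity for hashed sources and for random biregular sources, with an error term of the correct order. It also shows that the separation rate is exactly the best guarantee that can be derived from a lower bound on the source's curve. The operational meaning given to the rate-equivocation region in [1] therefore extends to all wiretap channels.

In related work, Prabhakaran, Eswaran and Ramchandran [7] obtained the separation rate with side information at the eavesdropper. They proved it optimal when both source and channel split into degraded components. Bassi, Piantanida and Shamai [8] gave the best general upper bound known to us, and found the capacity under less-noisy conditions. Their one result for arbitrary channels concerns sources that contribute no key. Joint coding schemes appear in [7] and [9]. In the example of Section III-C, the upper bounds of [1] and [8] are at least $3/2$ bits, while we show that the capacity tends to $1$ bit.

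Our proof borrows three ideas. Threshold behaviour of expander-based correlations, for one-shot key agreement over a noiseless public channel, was studied in [10], [11]. Lemma 3 below is an entropy form of the distributed leftover hash lemma [12], [13]. Lemma 4 uses the smoothing operator of Liu, van Handel and Verdú [15]. We use it for a different purpose than theirs: to make the set of decoded source symbols a function of the sender's data alone.

Section II describes the model and Section III states the results. Section IV proves the upper bound. Section V treats random sources and the worst case, and Section VI the order of the gap. Section VII concludes.

## II. Problem Statement

All alphabets are finite. Information is measured in nats, except where bits are specified.

### A. Codes and capacity

The sender, receiver and eavesdropper observe $U^N$, $V^N$ and $W^N$, where $(U^N,V^N,W^N)$ is i.i.d. and $N=\lfloor\beta n\rfloor$. A constant $W$ means that the eavesdropper has no side information.

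From $U^N$ and private randomness, the sender produces a key $K$, with alphabet size $e^{O(n)}$, and an input $X^n$ to a memoryless channel $p(y,z|x)$. The receiver computes $\hat K$ from $(Y^n,V^N)$. A rate $R$ is achievable if some sequence of codes satisfies

$$\Pr(K\ne\hat K)\to0,\qquad H(K)\ge nR-o(n),\qquad I(K;Z^n,W^N)=o(n).$$

The supremum of achievable rates is $C_{\rm key}$.

### B. Mixing sources

**Definition 1.** Let $0<\sigma\le1$ and $\sigma\gamma\ge\ln2$. A pair $(U,V)$ with $U$ uniform is *$(\sigma,\gamma)$-mixing* if

$$D(p_{V|U=u}\|p_V)\ge I(U;V)-\gamma\quad\text{for every }u,\tag{1}$$

and every nonnegative function $f=f(U)$ satisfies

$$E\big[E[f|V]^{1+\sigma}\big]\le\tfrac12e^{\sigma\gamma}\Big((Ef)^{1+\sigma}+e^{-\sigma H(U|V)}E[f^{1+\sigma}]\Big).\tag{2}$$

A source $(U,V,W)$ is *$(r,\sigma,\gamma)$-mixing* if it consists of $r$ independent triples $(U^{(j)},V^{(j)},W^{(j)})$, and all the pairs $(U^{(j)},V^{(j)})$ and $(U^{(j)},W^{(j)})$ are $(\sigma,\gamma)$-mixing.

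Informally, (2) says that one must reveal about $H(U|V)$ nats of $U$ before much is revealed about $V$. A pair with constant second coordinate satisfies (1) and (2). No ordering between $V$ and $W$ is assumed. We use two families of examples.

**Definition 2.** An *$(\ell,k)$ hashed pair* has $U$ uniform on $\mathbb F_2^\ell$ and $V=(G,GU)$. Here $G$ is a random $k\times\ell$ matrix of rank $k$, independent of $U$, with $\Pr(Gu=0)\le2^{-k}$ for all $u\neq0$.

A uniformly random matrix of rank $k$ qualifies. So does evaluation of a line over $\mathbb F_{2^k}$ at a random point, with $\ell=2k$.

**Definition 3.** Let $d_U$ and $d_V$ divide $M\ge2$, with $d_Ud_V\le M$. Fix a $d_U$-to-one map $\phi$ on $\{1,\dots,M\}$. Draw a $d_V$-to-one map $\psi$ onto $\{1,\dots,M/d_V\}$ uniformly at random. The resulting *random biregular pair* is $(U,V)=(\phi(\Omega),\psi(\Omega))$, where $\Omega$ is uniform on $\{1,\dots,M\}$.

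Thus $U$ and $V$ are the ends of a uniform edge in a random bipartite multigraph with $M$ edges and degrees $d_U,d_V$. The graph is drawn once and is known to everyone.

## III. Statement of Main Results

Let $\mathcal R$ be the set of pairs

$$(R_{\rm ch},R_{\rm eq})=\big(I(A;Y),\ I(A;Y|B)-I(A;Z|B)\big),\qquad B\to A\to X\to(Y,Z).$$

These pairs generate the rate-equivocation region [3]. The *key curve* of the source is

$$\Gamma(R)=\sup\big\{\beta[I(T;V)-I(T;W)]:\ T\to U\to(V,W),\ \ \beta[I(T;U)-I(T;V)]\le R\big\}.$$

For constant $W$ it is the key capacity over a one-way public link of rate $R$ [6]. For a function $\Phi$ on $[0,\infty)$, put

$$R_{\rm sep}(\Phi)=\sup_{(R_{\rm ch},R_{\rm eq})\in\mathcal R}\{R_{\rm eq}+\Phi(R_{\rm ch})\}.$$

The following lower bound is known. It is [1, Lemma 1] for constant $W$. For general $W$ see [7, Theorem 2 and Section V] or [8, Theorem 2].

**Lemma 1.** For every source and channel, $C_{\rm key}\ge R_{\rm sep}(\Gamma)$.

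For a source with $r$ independent components, write

$$m_j=I(U^{(j)};V^{(j)}),\qquad m'_j=I(U^{(j)};W^{(j)}),\qquad c_j=H(U^{(j)}|V^{(j)}),$$

$$F(R)=\max\Big\{\sum_j\theta_j(m_j-m'_j):\ 0\le\theta_j\le\beta,\ \ \sum_j\theta_jc_j\le R\Big\}.$$

Letting $T$ reveal $U^{(j)}$ with probability $\theta_j/\beta$ shows that $F\le\Gamma$. Let $\lambda$ be the maximum of $(m_j-m'_j)^+/c_j$ over those $j$ with $c_j>0$, or zero if there are none.

**Theorem 1.** For every $(r,\sigma,\gamma)$-mixing source and every wiretap channel with input alphabet $\mathcal X$,

$$R_{\rm sep}(F)\le C_{\rm key}\le R_{\rm sep}(F)+(2+\lambda)\varepsilon,\qquad \varepsilon=2\sqrt{r\beta|\mathcal X|}+7r\beta\gamma .$$

The term $\varepsilon$ involves the number of source symbols per channel use, and involves their size only through $\gamma$.

### A. Hashed and random sources

**Lemma 2.**

(a) Every hashed pair is $(1,\ln2)$-mixing, and $I(U;V)=k\ln2$.

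(b) Let $0<\sigma\le1$ and $d_U\ge M^\sigma$. With probability at least $1-(M-1)^{-2}$, a random biregular pair is $(\sigma,\gamma)$-mixing with $\gamma=(6/\sigma)\ln(2+2\ln M)$, and

$$0\le I(U;V)-\ln\frac{M}{d_Ud_V}\le\ln(2+4\ln M).$$

The proof is in the Appendix.

Given a scale $L$, let $\langle t\rangle$ be the largest power of two not exceeding $e^{Lt}$. For $0<c<h$ and $d>0$, a random biregular pair has *profile $(h,c,d)$* if $d_U=\langle d\rangle$, $d_V=\langle c\rangle$ and $M=\langle h\rangle\langle d\rangle$. With $\beta=1/L$, the numbers $h,c,d$ are the limiting values of $H(U)$, $H(U|V)$, $H(V|U)$ per channel use.

**Theorem 2.** Let $(U,V)$ and $(U,W)$ be random biregular pairs with profiles $(h,c,d)$ and $(h,c',d')$, and let $\beta=1/L$. For large $L$, with probability at least $1-e^{-Lh}$, all wiretap channels simultaneously satisfy

$$C_{\rm key}=\sup_{\mathcal R}\Big\{R_{\rm eq}+(c'-c)^+\min\{1,R_{\rm ch}/c\}\Big\}+O\big(\sqrt{|\mathcal X|/L}\big).$$

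The implied constant depends only on the profiles. For constant $W$ the same holds with $c'=h$.

### B. The worst case for a given key curve

**Theorem 3.** Let $\Phi:[0,\infty)\to[0,\infty)$ be bounded, continuous, concave and nondecreasing. For every wiretap channel,

$$\inf C_{\rm key}=R_{\rm sep}(\Phi),$$

where the infimum is over all finite sources with constant $W$, and all $\beta>0$, such that $\Gamma\ge\Phi$. A single sequence of sources and factors $\beta$ approaches the infimum for all channels.

### C. The order of the gap

Consider the channel with input $X=(X_1,X_2)\in\{0,1\}^2$ and outputs

$$Y=\begin{cases}X&\text{with probability }1/2,\\ \text{erasure}&\text{otherwise,}\end{cases}\qquad Z=(j,X_j),\tag{3}$$

where $j\in\{1,2\}$ is uniform and independent of the erasure.

**Theorem 4.** Use the channel (3), a $(2k,k)$ hashed pair, constant $W$ and $\beta=2/k$. Then, in bits,

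$$R_{\rm sep}(\Gamma)=1+O\Big(\frac{\ln k}{k}\Big),\qquad 1+\frac1{4\sqrt k}\le C_{\rm key}\le1+O\Big(\frac1{\sqrt k}\Big).$$

If instead $V$ equals $U$ with probability $1/2$ and is erased otherwise, then $R_{\rm sep}(\Gamma)=1$ and $C_{\rm key}=3/2$.

### D. Remarks

1. Theorem 4 shows that the order $\sqrt\beta$ in Theorem 1 is the best possible. Its second part shows that the mixing hypothesis cannot be dropped.

2. For the hashed pair in Theorem 4, the upper bounds of [1, Lemma 2] and [8, Theorem 1] are at least $3/2$ bits. With uniform $X$, both credit the source with $\Gamma(I(X;Y))\ge1$. To this the first adds $I(X;Y|Z)=1/2$, and the second adds $I(X_1\oplus X_2;Y)-I(X_1\oplus X_2;Z)=1/2$.

3. With $\Phi(R)=\mu\min\{R,\ln|\mathcal X|\}$ and $\mu\ge0$, the worst-case capacity in Theorem 3 is $\sup_{\mathcal R}(R_{\rm eq}+\mu R_{\rm ch})$. These capacities are thus the supporting lines of the tradeoff between rate and equivocation.

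4. Theorem 1 is informative when there are few source symbols per channel use, each of large entropy. It does not determine the capacity for, say, a binary source with $\beta=1$.

## IV. Proof of the Upper Bound (Theorem 1)

The lower bound follows from Lemma 1 and $F\le\Gamma$. For the upper bound, fix a code.

Index the $P=rN$ component symbols by $[P]=\{1,\dots,P\}$. In this section $U,V,W,X,Y,Z$ denote entire sequences. For $J\subseteq[P]$, let $U_J$ be the corresponding subvector. Let $m(J)$, $m'(J)$ and $c(J)$ be the sums of the component quantities over $J$. Put $h(J)=m(J)+c(J)$, which is the logarithm of the alphabet size of $U_J$.

The sender's data is $\omega=(U,K,X)$. Given $\omega$, the law of $V$ is $\prod_ip(v_i|u_i)$ and the law of $Y$ is $\prod_tp(y_t|x_t)$. The three lemmas below hold equally with $(W,m',Z)$ in place of $(V,m,Y)$.

### A. Information is carried by whole symbols

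**Lemma 3.** If $S\to U\to V$, then

$$I(S;V)\le E\max_{J\subseteq[P]}\{m(J)+\ln p(U_J|S)\}+P\gamma+1+\ln\big(2+m([P])\big).$$

*Proof.* For $f=f(U)\ge0$, inequality (2) extends to

$$E\big[E[f|V]^{1+\sigma}\big]\le2^{-P}e^{\sigma\gamma P}\sum_Je^{-\sigma c(J)}E\big[E[f|U_J]^{1+\sigma}\big].\tag{4}$$

Indeed, $f\mapsto E[f|V]$ is a tensor product of one-coordinate operators. Apply (2) in the first coordinate with $v_2,\dots,v_P$ fixed. Then apply induction to the average of $f$ over $u_1$, and to each function $f(u_1,\cdot)$.

Define $\tau(s,u)=\lceil\max_J\{m(J)+\ln p(u_J|s)\}\rceil$. The empty set contributes zero, so $0\le\tau\le\lceil m([P])\rceil$. Fix $s$ and an integer $t$, and take

$$f(u)=e^{h([P])}p(u|s)\,\mathbf 1\{\tau(s,u)=t\}.$$

Under the source law, with $t$ standing for the event $\tau(S,U)=t$,

$$Ef=p(t|s),\qquad E[f|V=v]=\frac{p(v,t|s)}{p(v)},\qquad E[f|U_J=u_J]=e^{h(J)}p(u_J,t|s).$$

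If the last quantity is nonzero, some extension $u$ of $u_J$ has $\tau(s,u)=t$. Then $p(u_J|s)\le e^{t-m(J)}$. Hence $E[f|U_J]\le e^{t+c(J)}$ everywhere, and each of the $2^P$ summands in (4) is at most $e^{\sigma t}p(t|s)$. This gives

$$\sum_vp(v,t|s)\Big(\frac{p(v,t|s)}{e^t\,p(v)}\Big)^\sigma\le e^{\sigma\gamma P}p(t|s).$$

Sum over $t$, average over $s$, and apply Jensen's inequality:

$$I(S;V)-H(\tau|S,V)=E\ln\frac{p(V,\tau|S)}{p(V)}\le E\tau+P\gamma .$$

The ceiling costs at most $1$, and $\tau$ takes at most $2+m([P])$ values. ∎

### B. Moving the choice of symbols to the sender

When $S$ contains $Y$, the maximizing set in Lemma 3 depends on the channel noise. It therefore cannot be part of an auxiliary variable on the input side of the channel. The next lemma removes this dependence.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [14] in the following form. Let $\nu=\nu_1\times\dots\times\nu_n$ be a finite product probability measure, and let $E_t$ average coordinate $t$ under $\nu_t$. For $0<s<1$, put $\Pi_\nu=\bigotimes_t[(1-s)\,\mathrm{Id}+sE_t]$. Then every positive function $\varphi$ satisfies

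$$E_\nu[\ln\Pi_\nu\varphi]\ge\frac1s\ln E_\nu[\varphi^s].\tag{5}$$

**Lemma 4.** Let $Q$ be a function of $\omega$. There is a set $J^*\subseteq[P]$, also a function of $\omega$, such that

$$E\max_J\{m(J)+\ln p(U_J|Q,Y)\}\le E\,m(J^*)-H(U_{J^*}|Q,Y,J^*)+P\ln2+2\sqrt{nP|\mathcal X|}.$$

*Proof.* For an output letter $b$, let $w(b)=\max_{a\in\mathcal X}p(b|a)$. Put $\alpha=\sum_bw(b)$, so that $1\le\alpha\le|\mathcal X|$. Define $\Pi$ as $\Pi_\nu$ was defined, with each $\nu_t$ replaced by the unnormalized measure $w$. This operator does not depend on the channel input. It satisfies

$$\Pi1=(1+s(\alpha-1))^n\le e^{ns|\mathcal X|},$$

and $\Pi\varphi\ge\Pi_\nu\varphi$ whenever $\varphi\ge0$ and $\nu$ is the output law of an input sequence.

If $(q,y)$ has probability zero, let $p(u_J|q,y)$ be an arbitrary distribution in $u_J$. By linearity,

$$\tilde p_J(u_J|q,y)=\frac{[\Pi\,p(u_J|q,\cdot)](y)}{\Pi1}$$

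is a distribution in $u_J$ for each $(J,q,y)$.

Fix a value of $\omega$ of positive probability, and let $\nu$ be the law of $Y$ given $\omega$. The functions $\varphi_J(y)=e^{m(J)}p(u_J|q,y)$ are positive on the support of $\nu$. Let $J^*$ maximize $E_\nu\varphi_J^s$. By Jensen's inequality and (5),

$$\begin{aligned}E_\nu\max_J\ln\varphi_J&\le\frac1s\ln\sum_JE_\nu\varphi_J^s\\&\le\frac{P\ln2}s+E_\nu\ln\Pi\varphi_{J^*}\\&\le\frac{P\ln2}s+ns|\mathcal X|+m(J^*)+E_\nu\ln\tilde p_{J^*}(u_{J^*}|q,Y).\end{aligned}$$

Average over $\omega$. Since relative entropy is nonnegative, the last term averages to at most $-H(U_{J^*}|Q,Y,J^*)$. Finally choose $1/s=1+\sqrt{n|\mathcal X|/P}$. ∎

We also need an inequality in the opposite direction.

**Lemma 5.** Let $\Xi$ be a function of $\omega$, and let the set $J^*$ be a function of $\Xi$. For any $S$,

$$I(S;V)\ge E\,m(J^*)-H(U_{J^*}|S,\Xi)-H(\Xi)-P\gamma .$$

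*Proof.* By the chain rule,

$$I(S;V)+H(\Xi)+H(U_{J^*}|S,\Xi)\ge I(J^*,U_{J^*};V).$$

Bound $H(V|J^*,U_{J^*})$ by the cross-entropy with $\prod_{i\in J^*}p(v_i|u_i)\prod_{i\notin J^*}p(v_i)$. This gives

$$I(J^*,U_{J^*};V)\ge E\sum_{i\in J^*}\ln\frac{p(V_i|U_i)}{p(V_i)}.$$

Given $\omega$, the $i$th summand has mean $D(p_{V_i|U_i=u_i}\|p_{V_i})$. Now apply (1). ∎

### C. Identifying the auxiliary variables

Apply Lemmas 3 and 4 to the receiver, with $S=(K,Y)$ and $Q=K$, and call the resulting set $J_1$. Apply them to the eavesdropper, with $S=Z$ and $Q$ constant, and call the resulting set $J_0$.

Put $\Xi=(J_0,J_1)$, so that $H(\Xi)\le2P\ln2\le2P\gamma$. Since conditioning reduces entropy,

$$I(K,Y;V)\le E\,m(J_1)-H(U_{J_1}|K,Y,\Xi)+\delta,\tag{6}$$

$$I(Z;W)\le E\,m'(J_0)-H(U_{J_0}|Z,\Xi)+\delta,\tag{7}$$

where $\delta=2P\gamma+2\sqrt{nP|\mathcal X|}+O(\ln n)$. Lemma 5 gives

$$I(Y;V)\ge E\,m(J_0\cap J_1)-H(U_{J_0\cap J_1}|Y,\Xi)-3P\gamma,\tag{8}$$

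$$I(K,Z;W)\ge E\,m'(J_0\cup J_1)-H(U_{J_0\cup J_1}|K,Z,\Xi)-3P\gamma.\tag{9}$$

Define the following functions of $\omega$:

$$\Delta=J_1\setminus J_0,\qquad \bar B=(\Xi,U_{J_0}),\qquad \bar A=(\bar B,K,U_\Delta).$$

*Reliability.* By Fano's inequality, $H(K|Y,V)=o(n)$. By (6) and (8),

$$\begin{aligned}H(K|Y,V)&=H(K|Y)-I(K,Y;V)+I(Y;V)\\&\ge H(K,U_{J_1}|Y,\Xi)-H(U_{J_0\cap J_1}|Y,\Xi)-E\,m(\Delta)-\delta-3P\gamma.\end{aligned}$$

The difference of the two entropies equals $H(K,U_\Delta|Y,\Xi,U_{J_0\cap J_1})$, which is at least $H(\bar A|\bar B,Y)$. Hence

$$H(\bar A|\bar B,Y)\le E\,m(\Delta)+\delta+3P\gamma+o(n).\tag{10}$$

*Secrecy.* By (7), (9) and $H(K|Z)\le H(K|Z,\Xi)+2P\gamma$,

$$\begin{aligned}H(K|Z,W)&=H(K|Z)-I(K,Z;W)+I(Z;W)\\&\le H(K,U_{J_0\cup J_1}|Z,\Xi)-H(U_{J_0}|Z,\Xi)-E\,m'(\Delta)+\delta+5P\gamma.\end{aligned}$$

Here the difference of entropies equals $H(\bar A|\bar B,Z)$. The secrecy condition therefore gives

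$$H(K)\le H(\bar A|\bar B,Z)-E\,m'(\Delta)+\delta+5P\gamma+o(n).\tag{11}$$

*Entropy of the selected symbols.* The sequence $U$ is determined by $\bar A$ together with the coordinates outside $J_0\cup J_1$. Thus

$$h([P])\le H(\Xi)+E\,h(J_0)+H(\bar A|\bar B)+E\,h\big([P]\setminus(J_0\cup J_1)\big),$$

and so

$$H(\bar A|\bar B)\ge E\,h(\Delta)-2P\gamma.\tag{12}$$

Since $P\le r\beta n$, we have $\delta+5P\gamma\le n\varepsilon+o(n)$. Combining (10) first with (11) and then with (12),

$$H(K)\le I(\bar A;Y|\bar B)-I(\bar A;Z|\bar B)+E[m(\Delta)-m'(\Delta)]+2n\varepsilon+o(n),\tag{13}$$

$$E\,c(\Delta)\le I(\bar A;Y|\bar B)+n\varepsilon+o(n).\tag{14}$$

### D. Single-letterization

This step follows [3]. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $B=(\bar B,Y^{t-1},Z_{t+1}^n,t)$ and $A=(\bar A,B)$. Because $\bar A$ is a function of $\omega$, the chain $B\to A\to X_t\to(Y_t,Z_t)$ holds. It defines a pair $(R_{\rm ch},R_{\rm eq})\in\mathcal R$. The Csiszár sum identity and the chain rule give

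$$I(\bar A;Y|\bar B)-I(\bar A;Z|\bar B)=nR_{\rm eq},\qquad I(\bar A;Y|\bar B)\le I(\bar A;Y)\le nR_{\rm ch}.$$

Let $n\theta_j$ be the expected number of symbols of component $j$ in $\Delta$. Then $0\le\theta_j\le\beta$, and (14) gives $\sum_j\theta_jc_j\le R_{\rm ch}+\varepsilon+o(1)$. By (13),

$$\frac1nH(K)\le R_{\rm eq}+F\big(R_{\rm ch}+\varepsilon+o(1)\big)+2\varepsilon+o(1).$$

Finally, $F(R+\eta)\le F(R)+\lambda\eta$ for $\eta\ge0$. To see this, decrease those $\theta_j$ with $c_j>0$ until the constraint at $R$ holds. Each unit removed from $\sum_j\theta_jc_j$ lowers the objective by at most $\lambda$. Letting $n\to\infty$ proves Theorem 1. ∎

## V. Random Sources and the Worst Case

### A. Proof of Theorem 2

Take $\sigma=\frac12\min\{d/(h+d),\,d'/(h+d')\}$, omitting the second entry if $W$ is constant. For large $L$, Lemma 2(b) applies to each random pair, and the failure probabilities sum to at most $e^{-Lh}$.

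Outside the failure event the source is $(1,\sigma,\gamma)$-mixing with $\gamma=O(\ln L)$, and

$$\beta c_1=c+O\Big(\frac{\ln L}L\Big),\qquad\beta(m_1-m'_1)=c'-c+O\Big(\frac{\ln L}L\Big).$$

Hence $\lambda=O(1)$ and $\varepsilon=O(\sqrt{|\mathcal X|/L})$. Moreover

$$F(R)=\beta(m_1-m_1')^+\min\{1,R/(\beta c_1)\}$$

is within $O(\ln L/L)$ of $(c'-c)^+\min\{1,R/c\}$, uniformly in $R$. The failure event does not involve the channel, so Theorem 1 gives the claim for all channels at once. ∎

### B. Proof of Theorem 3

By Lemma 1, the infimum is at least $R_{\rm sep}(\Phi)$.

For the other direction, fix $\eta>0$. Choose $r$ and a positive rational multiple $\kappa$ of $\ln2$ with the following property. The linear interpolation of $\Phi$ at $0,\kappa,\dots,(r-1)\kappa$, extended by a constant, lies between $\Phi-\eta$ and $\Phi$. Put

$$\kappa_1=0,\quad g_1=\Phi(0)+\eta,\qquad \kappa_j=\kappa,\quad g_j=\Phi((j-1)\kappa)-\Phi((j-2)\kappa)\quad(2\le j\le r).$$

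By concavity $g_2\ge\dots\ge g_r\ge0$. The function

$$R\mapsto\max\Big\{\sum_jx_jg_j:\ x\in[0,1]^r,\ \sum_jx_j\kappa_j\le R\Big\}\tag{15}$$

is therefore the interpolation plus $\eta$. Increase each $g_j$ by at most $\eta/r$ to make it a positive rational multiple of $\ln2$. The function (15) then lies between $\Phi$ and $\Phi+2\eta$.

Let $L$ be any multiple of the denominators, and put $\beta=1/L$. Take $r$ independent hashed pairs with $m_j=Lg_j$ and $c_j=L\kappa_j$. For this source $F$ is the function (15), so $\Gamma\ge F\ge\Phi$. By Lemma 2(a) and Theorem 1,

$$C_{\rm key}\le R_{\rm sep}(\Phi)+2\eta+(2+\lambda)\Big(2\sqrt{r|\mathcal X|/L}+\frac{7r\ln2}L\Big).$$

Neither $r$ nor $\lambda$ depends on $L$ or on the channel. We may thus choose $L$, independently of the channel, so that the last term is at most $\eta\sqrt{|\mathcal X|}$. Let $\eta\to0$. ∎

## VI. The Order of the Gap (Theorem 4)

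Information is measured in bits throughout this section.

### A. The separation rate and the upper bound

For the channel (3),

$$H(X|Z,B)=\tfrac12H(X_1|X_2,B)+\tfrac12H(X_2|X_1,B)\le\tfrac12H(X|B).$$

Also $R_{\rm ch}=\frac12I(A;X)$ and $I(A;Y|B)=\frac12I(A;X|B)$. Therefore

$$R_{\rm ch}+R_{\rm eq}=\tfrac12I(B;X)+I(A;X|Z,B)\le\tfrac12H(X)\le1.$$

Equality holds for uniform $X$, constant $B$ and $A=X_1\oplus X_2$.

For the hashed pair, $F(R)=\min\{R,2\}$ and $\lambda=1$. Thus $R_{\rm sep}(F)=1$, and Theorem 1 gives $C_{\rm key}\le1+O(1/\sqrt k)$.

To bound $\Gamma$, apply Lemma 3 with $P=1$ and $S=T$. Put $\imath=2k+\log_2p(U|T)$, so that $E\imath=I(T;U)$. Since $\imath\le2k$, we have $(\imath-k)^+\le\imath^+/2$. Since $\Pr(\imath<-x)\le2^{-x}$, we have $E\imath^+\le I(T;U)+O(1)$. Hence

$$I(T;V)\le\tfrac12I(T;U)+O(\ln k).$$

It follows that $\Gamma(R)\le R+O(\ln k/k)$, which gives the stated value of $R_{\rm sep}(\Gamma)$.

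### B. A scheme that beats separation

We draw the artificial noise from the source, in the spirit of the joint coding of [7, Theorem 1]. A block of $2k$ channel uses comes with four source symbols. Set one of them, $(U_0,V_0)$, aside.

Define a new memoryless channel with input $(a,\vartheta)\in\mathbb F_2^{2k}\times\mathbb F_2^{2k}$. The sender forms $\zeta=U_0\oplus\vartheta$ and transmits $(\zeta_t,\zeta_t\oplus a_t)$ at time $t$ of the block. The receiver's output is $(Y^{2k},V_0)$ and the eavesdropper's is $Z^{2k}$. For every input, $\zeta$ is uniform, so $Z^{2k}$ is independent of the input.

Take the input uniform, and let $\mathcal S$ be the set of unerased times. The receiver learns $a_{\mathcal S}$, $\zeta_{\mathcal S}$ and $(G,GU_0)$. The vectors in the row space of $G$ that are supported on $\mathcal S$ form a space of dimension at least $|\mathcal S|-k$. For each such vector $g$, the receiver can compute

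$$g\cdot\vartheta=g\cdot\zeta\oplus g\cdot U_0 .$$

Since $(\mathcal S,G)$ is independent of the input, the new channel has

$$R_{\rm ch}=R_{\rm eq}\ge k+\xi,\qquad \xi=E(|\mathcal S|-k)^+=\frac k2\binom{2k}k4^{-k}\ge\frac{\sqrt k}4 .$$

Apply Lemma 1 to this channel and the other three source symbols, whose key curve is at least $\min\{R,3k\}$. This yields $2(k+\xi)$ key bits per block. Hence $C_{\rm key}\ge1+1/(4\sqrt k)$.

### C. The erased source

Here $I(T;V)=\frac12I(T;U)$ for every $T$. Thus $\Gamma(R)=\min\{R,2\}$ and $R_{\rm sep}(\Gamma)=1$.

In the scheme above, the receiver now learns $\vartheta_{\mathcal S}$ whenever $V_0$ is unerased. The argument applies with $\xi=k/2$ and gives $C_{\rm key}\ge3/2$. Conversely, [1, Lemma 2] states that for constant $W$,

$$C_{\rm key}\le\sup_{p_X}\{I(X;Y|Z)+\Gamma(I(X;Y))\}.$$

The right side is at most $\frac12+1$. ∎

## VII. Conclusions

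Ordering assumptions on the channel can be traded for a mixing assumption on the source. For large hashed or random biregular sources, separation is optimal over every finite wiretap channel up to a term of order $\sqrt\beta$, and that order is attained. Without side information at the eavesdropper, the separation rate is exactly the worst-case capacity among sources whose key curve dominates a given one.

We have not determined the constant in front of $\sqrt\beta$. Nor do we know whether separate generation of source and channel keys is asymptotically optimal for mixing sources when interactive public discussion is allowed.

## Appendix: Proof of Lemma 2

**(a)** On the support of the pair, $p(v|u)/p(v)=2^k$. This gives (1), $I(U;V)=k\ln2$ and $e^{-H(U|V)}=2^{k-\ell}$. The collision computation of [12] gives

$$E\big[E[f|V]^2\big]=2^{k-2\ell}\sum_{u,u'}f(u)f(u')\Pr(Gu=Gu')\le(Ef)^2+2^{k-\ell}E[f^2].$$

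This is (2) with $\sigma=1$ and $\gamma=\ln2$.

**(b)** *Edge counts.* Take nonempty sets $\mathcal A,\mathcal B$ of values of $U,V$, with probabilities $a=|\mathcal A|d_U/M$ and $b=|\mathcal B|d_V/M$. The number $\chi$ of edges between them is hypergeometric with mean $Mab$. Its moment generating function is at most that of the corresponding binomial variable [16, Theorem 4]. Hence $Ee^\chi\le e^{2Mab}$, and

$$\Pr\big(\chi>2Mab+2(|\mathcal A|+|\mathcal B|)\ln M\big)\le M^{-2(|\mathcal A|+|\mathcal B|)}.$$

There are at most $M^{i+j}$ pairs of sets of sizes $i$ and $j$. Outside an event of probability at most $\sum_{i,j\ge1}M^{-i-j}=(M-1)^{-2}$, all such sets therefore satisfy

$$p_{UV}(\mathcal A\times\mathcal B)\le2ab+2\ln M\,\Big(\frac a{d_U}+\frac b{d_V}\Big).\tag{16}$$

Assume (16) from now on.

*Condition (1).* Put $m_0=\ln(M/(d_Ud_V))\ge0$. Given $U=u$, the variable $V$ takes at most $d_U$ values, so $D(p_{V|U=u}\|p_V)\ge m_0$. For singletons, (16) gives

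$$\frac{p(u,v)}{p(u)p(v)}\le(2+4\ln M)e^{m_0}.$$

These two facts prove the bounds on $I(U;V)$. They also prove (1), since $\ln(2+4\ln M)\le\gamma$.

*Condition (2).* Let $\rho=1+\sigma$, $\rho'=\rho/\sigma$ and $\Lambda=1+\ln M$. Since $1/M\le b\le1$ and $1/\rho'\le\sigma$, both $b$ and $1/d_U\le M^{-\sigma}$ are at most $b^{1/\rho'}$.

The left side of (16) is also at most $a$. The last term of (16) may therefore be replaced by

$$\min\{a,\ 2b\ln M/d_V\}\le2\Lambda\,a^{1/\rho}(b/d_V)^{1/\rho'}.$$

Thus

$$p_{UV}(\mathcal A\times\mathcal B)\le2\Lambda\big(a+d_V^{-1/\rho'}a^{1/\rho}\big)b^{1/\rho'}.\tag{17}$$

For $q\ge1$ and $f\ge0$ on a uniform space with at most $M$ points,

$$\int_0^\infty\Pr(f>t)^{1/q}\,dt\le\Lambda\|f\|_q .$$

This holds because the integrand is at most $\min\{1,\|f\|_q/t\}$ and vanishes for $t>M^{1/q}\|f\|_q$. Integrating (17) over the level sets of nonnegative functions $f$ and $g$ gives

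$$E[f(U)g(V)]\le2\Lambda^3\big(Ef+d_V^{-1/\rho'}\|f\|_\rho\big)\|g\|_{\rho'}.$$

By duality and $(x+y)^\rho\le2(x^\rho+y^\rho)$,

$$E\big[E[f|V]^\rho\big]\le8\Lambda^6\big((Ef)^\rho+d_V^{-\sigma}E[f^\rho]\big).$$

Finally, $H(U|V)\le\ln d_V$ and $8\Lambda^6\le\frac12(2\Lambda)^6=\frac12e^{\sigma\gamma}$. This proves (2). ∎
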